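# A Golden Ratio Threshold For Posting Poisson Suppliers In Batches On A Sharing Economy Platform

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sharing economy platform that posts its suppliers $v$ at a time and holds at most $w$ of them is a bulk input $G^v/M/1/w$ queue. We ask whether a smaller batch always serves more customers when the streams of suppliers and customers are kept fixed. Let $\rho$ be the ratio of supply to demand. For Poisson suppliers, the loss is strictly increasing in $v$ on every sufficiently large platform if and only if $\rho\ge\sqrt5-2$. For any renewal stream of suppliers, batch size $v$ does at least as well as batch size $v'$ at all demand rates and capacities once it is given $v-\gcd(v,v')$ additional slots, and no smaller allowance suffices. For $\rho=1$ and gathering times with a finite third moment, the loss is increasing beyond a batch size that does not depend on $w$. The techniques include stochastic congruence, a zero-sum game whose value is the loss, and random walk estimates that are uniform in the capacity.

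## 1. INTRODUCTION

A sharing economy platform gathers resource owners, screens them and posts them for customers. Kim and Yeun [9] describe this operation as a $G^v/M/1/w$ queue, in which $v$ individual contractors form a batch and $s=w-v$ places are reserved. They analyze it through a stochastically congruent bulk service queue and choose $v$ with the time between postings held fixed. However, a batch that is twice as large takes twice as long to gather. We therefore fix the stream of suppliers and ask: *apart from the cost of posting, is a smaller batch always better?* One expects so, because a smaller batch reaches the customers sooner and fits more easily. The true answer depends on the load and on the arithmetic of $v$ and $w$.

Bulk queues have a large literature [7]. Prabhu [12] compared families with varying group sizes, and the losses of finite queues are known to be monotone in the convex order [10] and in the directionally convex order [13]. Chang and Gershwin [6] analyzed a line of two batch machines, and greatest common divisors govern the smallest deadlock-free buffers in dataflow systems [1]. Large buffer asymptotics are known for a fixed input law, both with drift [11] and without it [2][14]. Changing $v$ amounts to sampling a walk more coarsely before reflecting it at two barriers, and the limit of fine sampling was studied by Asmussen and Ivanovs [4]. These results do not rank consecutive batch sizes, and the asymptotic ones do not allow $v$ to grow with $w$, which is where the expected order fails.

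Let $L(v,w)$ be the fraction of suppliers who are rejected, and let $\rho$ be the ratio of the supply rate to the demand rate. Our main result, Theorem 3, concerns Poisson suppliers. It says that

$$L(1,w)<L(2,w)<\dots<L(w,w)\ \text{ for all large } w\quad\Longleftrightarrow\quad \rho\ge\sqrt5-2 .$$

Thus demand may exceed supply by a factor of at most the cube of the golden ratio. Two further results hold for renewal suppliers. Theorem 1 gives monotonicity for all large $v$, uniformly in $w$, when $\rho=1$ and the gathering time has a finite third moment. Theorem 2 gives the least additional capacity with which one batch size can replace another at every demand rate and capacity.

Section 2 introduces the congruent models and shows that they supply the optimal strategies of one game. Section 3 applies the game to a balanced platform, and Section 4 finds the exchange between capacity and batch size. Section 5 treats Poisson suppliers and ends with a numerical example. Each theorem is stated at the end of the derivation that proves it.

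## 2. STOCHASTICALLY CONGRUENT MODELS AS A GAME

Suppliers become ready one at a time. Their gathering times are iid with distribution $G$, where $G(0)=0$, with finite mean $a$ and Laplace transform $\alpha$. Once $v$ suppliers are ready they are posted together, and those who do not fit within the capacity $w\ge v$ are rejected. Customers arrive in an independent Poisson stream of rate $\lambda$. Each takes one posted supplier, or is lost if there is none. This is Model 1 of [9] with inter-posting distribution $G^{*v}$. The stationary formulas of [9] are not used here.

| Variables | Descriptions |
|---|---|
| $v,\ w$ | Batch size and capacity |
| $s=w-v$ | Reserve, with $I=\{0,\dots,s\}$ |
| $\rho=1/(\lambda a)$ | Ratio of supply to demand |
| $S_n$ | $n$ minus the number of customers in the first $n$ gathering times |
| $c,\ C$ | Positive constants that depend only on $G$ and $\lambda$ |

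**Table 1.** Notation

Let $v+U_k$ be the number of suppliers on the platform just after the $k$th posting. Then

$$U_k=\min\{s,(U_{k-1}+S_{kv}-S_{(k-1)v})^+\}. \tag{2.1}$$

This Markov chain is irreducible on $I$. Let $U$ have its stationary law and be independent of $(S_n)$. The numbers of rejected suppliers and lost customers in one period, and the loss, are

$$R=(U+S_v-s)^+,\qquad D=(U+S_v)^-,\qquad L(v,w)=\mathbb E[R]/v. \tag{2.2}$$

Stationarity gives $\mathbb E[R]-\mathbb E[D]=v(1-1/\rho)$. Customers are served at rate $(1-L)/a$, so a smaller $L$ is better for both sides. The congruent Model 2 counts vacant places. Its embedded chain $s-U_k$ obeys (2.1) with $-S$ in place of $S$.

Removing the upper barrier shows that $U$ is stochastically at most $\sup_{k\ge0}S_{kv}$. Hence

$$vL(v,w)\le\sum_{k\ge1}\mathbb E(S_{kv}-s)^+. \tag{2.3}$$

Define the kernel

$$K_v(x)=\frac1v\left[\mathbb E(S_v-x)^+-(-x)^+\right],\qquad x\in\mathbb Z. \tag{2.4}$$

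Then $v\,\mathbb EK_v(x-U)=\mathbb E(U+S_v-x)^+-\mathbb E(U-x)^+$. In the last term, replace $U$ by the next state $U+S_v-R+D$, which has the same law. Separating the cases $R>0$ and $D>0$ gives

$$\mathbb EK_v(x-U)=L(v,w)-\frac1v\mathbb E\min\{R,(x-s)^+\}-\frac1v\mathbb E\min\{D,(-x)^+\}. \tag{2.5}$$

In particular, the left side equals $L(v,w)$ on $I$ and is at most $L(v,w)$ everywhere.

Consider the game in which a maximizer chooses $x\in I$, a minimizer chooses $y\in I$, and the payoff is $K_v(x-y)$. By (2.5), *its value is $L(v,w)$, the law of $U$ in Model 1 is optimal for the minimizer, and the law of $s-U$ in Model 2 is optimal for the maximizer.* Equalizing measures for symmetric kernels that are convex on each half-line also occur in Hájek's work on linear estimation [8].

Finally, a telescoping sum connects different batch sizes:

$$K_{mg}(x)=\frac1m\sum_{i=0}^{m-1}\mathbb EK_g(x-S_{ig}). \tag{2.6}$$

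## 3. EMBEDDED PROCESS OF A BALANCED PLATFORM

In this section $\rho=1$ and $G$ has a finite third moment. Put $\sigma^2=\operatorname{Var}S_1$ and $\Phi_v(s)=\sigma^2/(2L(v,v+s))$. Squaring $U+S_v$ and using stationarity gives $\sigma^2v=2s\,\mathbb E[R]+\mathbb E[R^2]+\mathbb E[D^2]$. Since $\mathbb E[R]=\mathbb E[D]=vL$,

$$\Phi_v(s)=s+\frac{\mathbb E[R^2]}{2\mathbb E[R]}+\frac{\mathbb E[D^2]}{2\mathbb E[D]}. \tag{3.1}$$

We show that, for large $v$, one more reserved place changes $\Phi$ more than one more supplier per batch does.

### 3.1. One More Reserved Place

We have $vK_v(x)=\mathbb E(S_v-x)^+$ for $x\ge0$ and $vK_v(x)=\mathbb E(x-S_v)^+$ for $x<0$. Summation shows that $\kappa_v=2K_v/\sigma^2$ is the probability mass function of a random variable $\xi_v$. By (2.6) and the third moment,

$$\mathbb E|\xi_v|\le\mathbb E|\xi_1|+\sigma\sqrt v\le C\sqrt v.$$

By the central limit theorem, $\kappa_v(x)\ge c/\sqrt v$ for $|x|\le\sqrt v$ and large $v$.

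Let $f(x)=\Phi_v(s)P\{U=x\}$. By (2.5), $\kappa_v*f\le1$, with equality on $I$. Therefore $f$ has mass at most $C\sqrt v$ on every interval of length $\sqrt v$. Cutting $I$ into such intervals from both ends yields

$$\sum_xf(x)P\{|\xi_v|>\min(x,s-x)\}\le C\sqrt v\sum_{i\ge0}P\{|\xi_v|>i\sqrt v\}\le C\sqrt v. \tag{3.2}$$

The mass of $\kappa_v*f$ outside $I$ is $\Phi_v(s)-s-1$, and it is bounded by (3.2). Thus (3.1) gives $\mathbb E[R^2]+\mathbb E[D^2]\le Cv^{3/2}L$. By the Cauchy–Schwarz inequality,

$$P\{R>0\}\ge c\sqrt v\,L,\qquad P\{U=0\}\ge P\{D>0\}\ge c\sqrt v\,L. \tag{3.3}$$

Let $\tilde U$ be an independent stationary state for reserve $s+1$. Evaluate $\mathbb EK_v(s+1-\tilde U-U)$ by (2.5), conditioning once on $U$ and once on $\tilde U$. This gives

$$L(v,w)-L(v,w+1)=\frac1vP\{\tilde U=0\}P\{R>0\}.$$

Together with (3.3), it follows that

$$\Phi_v(s+1)-\Phi_v(s)\ge c\qquad\text{for all } s\ge0 \text{ and all large } v. \tag{3.4}$$

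### 3.2. One More Supplier Per Batch

Let $U'$ and $f'$ belong to batch size $v+1$ and reserve $s$, with $U'$ independent of $U$. By (2.5), the two losses differ by $\mathbb E(K_v-K_{v+1})(s-U-U')$. In terms of Fourier transforms,

$$|\Phi_{v+1}(s)-\Phi_v(s)|=|((\kappa_v-\kappa_{v+1})*f*f')(s)|\le\|f\|\,\|f'\|, \tag{3.5}$$

where $\|f\|^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat\kappa_v-\hat\kappa_{v+1}|\,|\hat f|^2d\theta$.

Put $\varphi=\mathbb Ee^{i\theta S_1}$. Since $S_1$ is centered and takes the values $0$ and $1$ with positive probability, $c\theta^2\le1-|\varphi|\le|1-\varphi|\le C\theta^2$ on $[-\pi,\pi]$. From (2.6) and the second difference of (2.4),

$$\hat\kappa_v=\frac{\hat\kappa_1}v\sum_{l<v}\varphi^l=\frac{2(1-\varphi^v)}{\sigma^2v|1-e^{i\theta}|^2},\qquad \hat\kappa_v-\hat\kappa_{v+1}=\frac{\hat\kappa_1}{v(v+1)}\sum_{l<v}(\varphi^l-\varphi^v).$$

Now $|\varphi^l-\varphi^v|\le|\varphi|^l\min(2,v|1-\varphi|)$, so that

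$$|\hat\kappa_v-\hat\kappa_{v+1}|\le C\min(\theta^2,1/v),\qquad |\hat\kappa_v-\hat\kappa_{v+1}|\le\frac Cv\min(\operatorname{Re}\hat\kappa_v,\operatorname{Re}\hat\kappa_{v+1}). \tag{3.6}$$

Write $f=\mathbf 1_I+e$. The first bound and $|\hat{\mathbf 1}_I|\le C/|\theta|$ give $\|\mathbf 1_I\|^2\le C/\sqrt v$. Since $\kappa_v*f=1$ on $I$ and $e\le f$, (3.2) gives

$$\sum_xe(x)(\kappa_v*e)(x)=\sum_{x\in I}e(x)P\{x-\xi_v\notin I\}\le C\sqrt v.$$

The second bound in (3.6) and Parseval's identity then give $\|e\|^2\le C/\sqrt v$. The same argument applies to $f'$, so (3.5) is at most $C/\sqrt v$. By (3.4), $\Phi_v(s+1)>\Phi_{v+1}(s)$ for all $s$ once $v$ is large. We have proved the following.

**Theorem 1.** *If $\rho=1$ and $G$ has a finite third moment, there is $v_0$ such that $L(v,w)<L(v+1,w)$ whenever $w>v\ge v_0$.*

## 4. THE OPTIMAL EXCHANGE OF CAPACITY FOR BATCH SIZE

We return to arbitrary $G$ and $\lambda$. Let $U$ and $U^\circ$ be independent stationary states for batch sizes $mg$ and $g$, both with reserve $s$. By (2.5) and (2.6),

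$$L(mg,mg+s)=\mathbb EK_{mg}(s-U^\circ-U)\le L(g,g+s). \tag{4.1}$$

At equal capacity the inequality is reversed, by a concavity argument of the kind used in [10][13]. Divide time into periods of $g$ gathering times. Suppose that period $i$ brings $d_i$ customers and ends with the posting of $x_i$ suppliers. Starting from an empty platform, the cumulative numbers of served customers and accepted suppliers satisfy

$$Y_i=\min(Y_{i-1}+d_i,X_{i-1}),\qquad X_i=\min(X_{i-1}+x_i,Y_i+w).$$

By induction, $X_n$ is concave in $(x_1,\dots,x_n)$ and nondecreasing in $w$. The schedule $x_i=g$ is the average of the $m$ shifts of the schedule that posts $mg$ suppliers every $m$th period. Dividing by $ng$ and letting $n\to\infty$ yields

$$L(g,w)\le L(mg,w). \tag{4.2}$$

With $g=\gcd(v,v')$, (4.1) and (4.2) combine to give $L(v,w+v-g)\le L(g,w)\le L(v',w)$.

To see that this is sharp, let $\lambda\to\infty$, so that $\alpha(\lambda)\to0$. The least multiple of $v$ above $s$ is $n_0=v\lfloor w/v\rfloor$. If no customer comes during $n_0/v$ successive periods, some supplier is rejected. Hence $n_0L(v,w)\ge\alpha(\lambda)^{n_0}$. For $\theta>0$, Jensen's inequality gives $\mathbb Ee^{\theta S_1}\le e^\theta\alpha(\lambda)^{1-e^{-\theta}}$. So (2.3) gives

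$$vL(v,w)\le\sum_{n\ge n_0}n\left(e^\theta\alpha(\lambda)^{1-e^{-\theta}}\right)^n.$$

As $\theta$ is arbitrary,

$$L(v,w)=\alpha(\lambda)^{v\lfloor w/v\rfloor+o(1)}. \tag{4.3}$$

Choose a large multiple $w$ of $v'$ with $w\equiv g\pmod v$. The exponent in (4.3) is $w$ for $L(v',w)$, but only $w-g$ for $L(v,w+v-g-1)$. We arrive at the next result.

**Theorem 2.** *For all $G$, $\lambda$, $v$, $v'$ and $w\ge v'$,*

$$L\big(v,\;w+v-\gcd(v,v')\big)\le L(v',w).$$

*For every $G$, $v$ and $v'$, any smaller allowance fails for some $w$ and $\lambda$. In particular, batch size $v$ is at least as good as $v'$ at every demand rate and every common capacity if and only if $v$ divides $v'$.*

## 5. POISSON SUPPLIER CASE

Let $G$ be exponential, and put

$$p=\frac\rho{1+\rho},\quad q=1-p,\quad \delta=|p-q|,\quad \gamma=\frac{1+\delta}{1-\delta},\quad \delta_*=\frac{\sqrt5-1}2.$$

Then $1-\delta_*^2=\delta_*=1/(1+\delta_*)$. For $\rho<1$, the condition $\rho\ge\sqrt5-2$ means $\delta\le\delta_*$. The probability of $d$ customers in $n$ gathering times is

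$$b(n,d)=\binom{n+d-1}{d}p^nq^d. \tag{5.1}$$

We use the lattice renewal theorem, the local central limit theorem and the following facts about a random walk $(X_k)$ [3, Chapter VIII].

- The probability that it never enters $(0,\infty)$ is $\exp(-\sum_kP\{X_k>0\}/k)$. The same formula holds for $(-\infty,0]$ and times $k\ge1$.
- Its first strict ascending ladder epoch has mean $1/P\{X_k>0\text{ for all }k\ge1\}$.
- If it is centered, with strict ladder heights $Y_+$ and $-Y_-$, then $1-\mathbb Ez^{X_1}$ is a positive multiple of $(1-\mathbb Ez^{Y_+})(1-\mathbb Ez^{-Y_-})$ on $|z|=1$.

### 5.1. Reduction to a Free Walk

Let $\rho\ne1$. If $\rho<1$, use Model 1 and set $(W,V)=(S,U)$. If $\rho>1$, use Model 2 and set $(W,V)=(-S,s-U)$. In both cases $W$ has negative drift, and

$$\Lambda_v(s):=\mathbb E(V+W_v-s)^+=v\left[L(v,v+s)-(1-1/\rho)^+\right]. \tag{5.2}$$

By (5.1), with $r=\min(2q,1/(2q))<1$,

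$$P\{W_n=j+1\}\le rP\{W_n=j\},\qquad j\ge1. \tag{5.3}$$

Let $\tau_+$ and $\tau_-$ be the first positive multiples $n$ of $v$ with $W_n>s$ and with $W_n\le0$, respectively. Put $Y=W_{\tau_+}-s$. Let $m_s$ be the expected overflow of the reflected chain from state $s$ until it reaches $0$. Regeneration at $0$ gives

$$\Lambda_v(s)=P\{V=0\}\,\mathbb E[Y+m_s;\ \tau_+<\tau_-]. \tag{5.4}$$

Define

$$N_v(j)=\sum_{k\ge1}P\{W_{kv}=j\},\qquad H_v(s)=\sum_{j>s}(j-s)N_v(j).$$

As in (2.3), $\Lambda_v(s)\le H_v(s)$. For a lower bound, the strong Markov property gives

$$H_v(s)=\mathbb E[Y+H_v(-Y);\ \tau_+<\tau_-]+\mathbb E[H_v(s-W_{\tau_-});\ \tau_-<\tau_+].$$

Fix $z\in(1,1/r)$ with $\zeta=\mathbb Ez^{W_1}<1$. Then $H_v(-i)\le Cz^i\zeta^v$. By (5.3), $P\{Y=i\mid\tau_+<\tau_-\}\le r^{i-1}$. So the first expectation is at most $(1+C\zeta^v)\mathbb E[Y;\tau_+<\tau_-]$.

By (5.3) again, the second expectation is at most

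$$H_v(s)\,\mathbb Er^{-W_{\tau_-}}\le H_v(s)\,\mathbb Ez^{W_v}=\zeta^vH_v(s).$$

Also $P\{V>0\}\le\sum_kP\{W_{kv}>0\}\le C\zeta^v$. Hence (5.4) yields

$$(1-C\zeta^v)H_v(s)\le\Lambda_v(s)\le H_v(s)\qquad\text{for all } s\ge0. \tag{5.5}$$

### 5.2. Fixed Batch Size

We first take $\rho\ne1$ and derive a lattice form of the Cramér asymptotics in [11]; the case $v=1$ is covered by [5]. Let $P^*$ be the law with $p$ and $q$ exchanged. Then $P\{W_n=j\}=\gamma^{-j}P^*\{W_n=j\}$. Under $P^*$, $W_1$ has mean $\mu=|1-\rho|$ and variance $\sigma_*^2=\rho(1+\rho)$. Put

$$M=\sup_{k\ge0}W_{kv},\qquad P_0=P\{M=0\},\qquad P_1=P^*\{\tau_-=\infty\}=1-\mathbb E\gamma^{W_{\tau_-}}.$$

Under $P^*$, the ascending ladder heights of $(W_{kv})$ have mean $v\mu/P_1$. The renewal theorem gives $P\{M=j\}\sim P_0P_1\gamma^{-j}/(v\mu)$, and so

$$\Psi(s):=\mathbb E(M-s)^+\sim\frac{P_0P_1\gamma^{1-s}}{v\mu(\gamma-1)^2}.$$

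Moreover,

$$\Psi(s)=\mathbb E[Y+\mathbb EM;\ \tau_+<\tau_-]+\mathbb E[\Psi(s-W_{\tau_-});\ \tau_-<\tau_+].$$

By dominated convergence, the last term is asymptotic to $(1-P_1)\Psi(s)$. Coupling with the chains that have only one barrier gives $m_s\to\mathbb EM$ and $P\{V=0\}\to P_0$. Thus (5.4) gives $\Lambda_v(s)\sim P_0P_1\Psi(s)$.

The constant can be evaluated. We have $P_0P_1=\exp(-\sum_ke_{kv}/k)$, where $e_n=P\{W_n>0\}+P^*\{W_n\le0\}$. Since $P\{W_n=0\}=P^*\{W_n=0\}$, $e_n$ is twice the probability that the slower of two Poisson streams, with rates $1\pm\delta$, has its $n$th arrival first.

Let $\Delta$ be the difference of two independent standard Erlang-$n$ variables, and let $Z$ be standard Cauchy. A change to unit rates gives

$$e_n=(1-\delta^2)^n\mathbb Ee^{-\delta|\Delta|}=\mathbb Ee^{-n\Theta},\qquad \Theta=\log\frac{1+\delta^2Z^2}{1-\delta^2}.$$

Since $\mathbb E\log(1+\delta^2Z^2)=2\log(1+\delta)$, we have $\mathbb E\Theta=\log\gamma$. Therefore, as $w\to\infty$,

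$$L(v,w)-(1-1/\rho)^+\sim\frac{\gamma^{1-w}}{\mu(\gamma-1)^2}\exp\left(2\,\mathbb E\log\frac{2\sinh(v\Theta/2)}v\right). \tag{5.6}$$

The right side is strictly increasing in $v$.

For $\rho=1$ we use (3.1), where now $\sigma^2=2$. After a rejection the chain is at $s$. The next positive rejection is the ladder height $Y_+$ of $(S_{kv})$, unless the walk first falls below $-s$, an event whose probability tends to $0$. The same holds for lost customers and $Y_-$. Since (5.1) is log-concave in $d$, all overshoots have uniformly bounded conditional second moments. Hence

$$\frac1{L(v,v+s)}-s\longrightarrow\frac{\mathbb E[Y_+^2]}{2\mathbb E[Y_+]}+\frac{\mathbb E[Y_-^2]}{2\mathbb E[Y_-]}.$$

Here $\mathbb Ez^{S_v}=(z^2/(2z-1))^v$. It equals $1$ at $z=1/(1\pm y_\omega)$, where $\omega^v=1$ and $y_\omega=\sqrt{1-\omega}$ is the principal root. For $\omega\ne1$ we have $|1-y_\omega|<1<|1+y_\omega|$. As $Y_+\le v$, the factorization forces

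$$1-\mathbb Ez^{Y_+}=\prod_\omega\big(1-(1-y_\omega)z\big),\qquad 1-\mathbb Ez^{Y_-}=(1-z/2)^{-v}\prod_\omega\Big(1-\frac z{1+y_\omega}\Big).$$

Expansion at $z=1$ shows that the limit above is $2v-2\sum_{\omega\ne1}1/y_\omega$. If $X$ has the arcsine law on $(0,1)$, then $1/y_\omega=\mathbb E(1-\omega X)^{-1}$. Summing over $\omega$ gives

$$\frac1{L(v,w)}=w+\mathbb E\left[\frac2{1-X}-v\,\frac{1+X^v}{1-X^v}\right]+o(1). \tag{5.7}$$

The expectation is strictly decreasing in $v$, because $x\coth x$ is increasing. By (5.6) and (5.7),

$$L(v,w)<L(v+1,w)\quad\text{for every } \rho,\text{ every fixed } v \text{ and all large } w. \tag{5.8}$$

### 5.3. Large Batch Size

Let $\rho\ge\sqrt5-2$ and $\rho\ne1$. We prove that there is $\varepsilon>0$ such that, for all large $v$,

$$N_{v+1}(j)\ge(1+\varepsilon)N_v(j+1)\quad\begin{cases}\text{for } j\ge1,&\text{if }\rho>\sqrt5-2,\\ \text{for } j\ge v/2,&\text{if }\rho=\sqrt5-2.\end{cases} \tag{5.9}$$

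It suffices to show that $N_{v+1}(j)/N_v(j+1)$ has lower limit above $1$ along each sequence of such pairs on which $v\to\infty$ and $j/v^2$ converges in $[0,\infty]$.

Write $m=d+1$, $J=|n-m|$ and $u=J/(n+m)$. By (5.1), a diagonal step has ratio

$$\frac{b(n+1,d+1)}{b(n,d)}=\Big(1-\frac1{n+m}\Big)\frac{1-\delta^2}{1-u^2}. \tag{5.10}$$

This is at least $1$ exactly when $\delta^2(n+m)^2+(1-\delta^2)(n+m)\le J^2$. So $P\{W_n=j\}$ is unimodal in $n$.

**Type 1: $j/v^2$ has a positive or infinite limit.** By the local central limit theorem, $n\mapsto\mu P^*\{W_n=j\}$ is asymptotic to the normal density with mean $j/\mu$ and variance $\sigma_*^2j/\mu^3$, uniformly within any fixed number of standard deviations. Its total mass tends to $1$ by the renewal theorem. Unimodality therefore controls the tails of its sum over multiples of $v$, and

$$\mu v\gamma^jN_v(j)=\vartheta_t\Big(\frac j{\mu v}\Big)+o(1),\qquad t=\frac{\sigma_*^2j}{\mu^3v^2},\qquad \vartheta_t(x)=\sum_{k\in\mathbb Z}\frac{e^{-(k-x)^2/2t}}{\sqrt{2\pi t}}.$$

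If $t\to\infty$, then $\vartheta_t\to1$ uniformly and the ratio tends to $\gamma>1$.

Suppose that $t$ has a finite limit. The mean of $k$ under the weights in $\vartheta_t(x)$ is increasing in $x$ and equals $x$ on $\frac12\mathbb Z$. Hence $|(\log\vartheta_t)'|\le1/(2t)$. The arguments of $\vartheta_t$ for $N_{v+1}(j)$ and $N_v(j+1)$ differ by $t\mu^2/\sigma_*^2+o(1)$. So the lower limit of the ratio is at least $\gamma\exp(-\mu^2/2\sigma_*^2)$. This exceeds $1$, because $\rho>1/5$ gives

$$\frac{\mu^2}{2\sigma_*^2}=\frac{\delta|1-\rho|}{2\rho}<2\delta\le\log\gamma.$$

**Type 2: $j/v^2\to0$.** We compare the two sums term by term. The $k$th term of $N_v(j+1)$ is $b(n,d)$ with $n=kv$. Here $d=n-j-1$ if $\rho<1$ and $d=n+j+1$ if $\rho>1$, so that $J\le j+2$. Terms with $d<0$ vanish and are omitted.

The $k$th term of $N_{v+1}(j)$ is reached by $k'$ diagonal steps and one last step. If $\rho<1$, then $k'=k$ and the last step raises $d$. If $\rho>1$, then $k'=k-1$ and the last step raises $n$. In both cases the last step has ratio

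$$\Big(1-\frac1{n+m}\Big)\frac{1+\delta}{1-u},$$

evaluated at the current point. Along the way $u$ decreases by at most $2/v$. Thus the ratio $Q_k$ of the two terms satisfies

$$\log Q_k\ge F_k(\min(u,\delta))-\frac{Ck}v,\qquad F_k(x)=\log\frac{1+\delta}{1-x}-k'\log\frac{1-x^2}{1-\delta^2}. \tag{5.11}$$

Fix $\eta\in(0,1)$. Call an index $k\ge2$ *minor* if the $k$th term of $N_v(j+1)$ is at most $\eta$ times the preceding term. The minor terms total at most $\eta N_v(j+1)$. We show that all other terms satisfy $\log Q_k\ge c-o(1)$ uniformly, with $c$ independent of $\eta$. A small $\eta$ then proves (5.9).

Two elementary functions are needed. With $T=(1+x)/(1-x)$, let

$$A_k(x)=kx\left[\Big(1-\frac1k\Big)^{-1/2}\Big(1-\frac Tk\Big)^{-1/2}-1\right]\quad(k>T),\qquad B_k(x)=\frac{(1-x)(1-x^2)^k}{\delta_*^{\,k-1}}.$$

The function $A_k(x)$ increases in $x$. It decreases in $k$, since it is a power series in $1/k$ with positive coefficients. The function $B_k(x)$ decreases in $x$, and increases in $k$ when $x<\delta_*$. Each bound in Table 2 is therefore checked by one substitution, at the smallest $k$ of the column for $A$ and at the largest for $B$.

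| $k$ | 2 | 3 | 4 | 5–6 | 7–10 | 11–20 | $\ge21$ |
|---|---|---|---|---|---|---|---|
| $u_k$ | 0.28 | 0.40 | 0.45 | 0.50 | 0.55 | 0.59 | 0.62 |
| $A_k(u_k)<$ | 1.82 | 1.92 | 1.77 | 1.92 | 1.99 | 1.97 | 1.93 |
| $B_k(u_k)<$ | 0.99 | 0.94 | 0.95 | 0.99 | 0.94 | 0.74 | not needed |

**Table 2.** Cut Points

There are four cases.

*(i) $u\ge\delta$.* Then $k\le J/(\delta v)=o(v)$, and $F_k(\delta)=\log\gamma$.

*(ii) $u<\delta$ and $k=1$.* If $\rho>1$, then $F_1(u)\ge\log(1+\delta)$. If $\rho<1$, then

$$F_1(u)\ge\log[(1+\delta)(1-\delta^2)]+u.$$

The logarithm is positive for $\delta<\delta_*$. It is zero for $\delta=\delta_*$, and there $j\ge v/2$ gives $u\ge1/3$.

*(iii) $\rho<1$, $k\ge2$ and $u_k<u<\delta$.* Then $k\le20$. As a function of $\delta\in[u,\delta_*]$, $F_k(u)$ is concave. Its end values are $\log\frac{1+u}{1-u}>0.56$ and $-\log B_k(u)>-\log0.99$.

*(iv) $k\ge2$, $u<\delta$, and either $\rho>1$ or $u\le u_k$.* Put

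$$h=(1-v/n)^{-1/2}(1-v/m)^{-1/2}.$$

If $\rho<1$, then $n/m=(1+u)/(1-u)$, so Table 2 gives $v/m\le8/9$ and $ku(h-1)=A_k(u)<1.99$. If $\rho>1$, then $m>n$, so $h\le k/(k-1)$ and $ku(h-1)\le2\delta$. In both cases $ku(h-1)\le c_0$, where $c_0=\max(1.99,2\delta)<2$.

The Cauchy–Schwarz inequality gives

$$\frac1v\sum_{l=1}^v\frac1{(n-l)(m-l)}\le\frac1{\sqrt{(n-1)(n-v-1)(m-1)(m-v-1)}}\le\Big(1+\frac Cv\Big)\frac h{nm}.$$

Suppose that $k$ is not minor. Apply (5.10) to the $v$ steps between terms $k-1$ and $k$, noting that $1/(1-u^2)=1+J^2/(4nm)$. The inequality of arithmetic and geometric means gives

$$\eta^{1/v}\le\Big(1+\frac Cv\Big)(1-\delta^2)\Big(1+\frac{hu^2}{1-u^2}\Big).$$

Consequently,

$$k\log\frac{1-u^2}{1-\delta^2}\le ku^2(h-1)+\frac{C_\eta k}v\le c_0u+\frac{C_\eta k}v. \tag{5.12}$$

If $u\le\delta/2$, this bounds $k$ for large $v$. Otherwise $k\le2J/(\delta v)$. So $k=o(v)$ uniformly. Since $\log\frac{1+u}{1-u}\ge2u$, (5.11) and (5.12) give

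$$\log Q_k\ge(2-c_0)u+\log\frac{1+\delta}{1+u}-o(1)\ge c-o(1).$$

This completes the proof of (5.9).

### 5.4. The Threshold

Put $w=v+s+1$. For $\rho\ne1$, (5.2) and (5.5) give, uniformly in $s\ge0$,

$$\frac{L(v+1,w)-(1-1/\rho)^+}{L(v,w)-(1-1/\rho)^+}=\big(1+O(\zeta^v)\big)\,\frac v{v+1}\cdot\frac{\sum_{j>s}(j-s)N_{v+1}(j)}{\sum_{j>s}(j-s)N_v(j+1)}. \tag{5.13}$$

**Above the threshold.** By (5.9), the ratio (5.13) exceeds $1$ for all $s$ once $v$ is large. Theorem 1 covers $\rho=1$.

**At the threshold.** Here $8pq^2=1$ and $r=\delta_*$. Let $j\le v/2$. From the first term onward $u\le1/3$, so every ratio (5.10) is below $0.7$. The first term therefore carries at least a fraction $1-0.7^v$ of $N_v(j+1)$. By (5.1) and $(2v-j+1)^2\ge4(v+1)(v-j)$,

$$\frac v{v+1}Q_1=\frac{(2v-j+1)(2v-j)(2v-j-1)}{8(v+1)(v-j+1)(v-j)}\ge\frac{2v-j-2}{2(v-j+1)}\ge1+\frac{j-4}{2(v-3)}.$$

Combine this with (5.9). For any fixed $j_0\ge5$, all large $v$ and all $j\ge1$,

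$$\frac v{v+1}\cdot\frac{N_{v+1}(j)}{N_v(j+1)}\ge(1-0.7^v)\Big(1+\frac{\min(j,j_0)-4}{2(v-3)}\Big).$$

Formula (5.13) averages the left side with weights proportional to $(j-s)^+N_v(j+1)$. If $s\ge4$, only $j\ge5$ occurs. If $s\le3$, then (5.1), with domination from (5.3), shows that the weights converge to those proportional to $(j-s)^+r^j$. The mean of $j$ under these limiting weights is

$$s+\frac{1+r}{1-r}=s+2+\sqrt5>4.$$

Taking $j_0$ large, we find that (5.13) is at least $1+c/v$ for all $s$ and all large $v$.

**Below the threshold.** Now $(1+\delta)(1-\delta^2)<1$. Choose $\beta\in(0,1/2)$ with

$$c_1:=\frac{(1+\delta)(1-\delta^2)}{(1-\beta)(1-\beta^2)}<1.$$

For $j\le\beta v$, the step ratios of Section 5.3 give $Q_1\le c_1$, and the diagonal ratios are again below $0.7$. So $N_{v+1}(j)\le(c_1+o(1))N_v(j+1)$. If $s\le\beta v/2$, then by (5.3) the terms with $j>\beta v$ form a vanishing fraction of the numerator in (5.13). Hence (5.13) is at most $c_1+o(1)$, uniformly in these $s$.

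At and above the threshold, only finitely many batch sizes remain, and (5.8) covers them. We finally arrive at the main result.

**Theorem 3.** *Let the suppliers form a Poisson stream.*

*(a) If $\rho\ge\sqrt5-2$, there is $w_0(\rho)$ such that*

$$L(1,w)<L(2,w)<\dots<L(w,w)\qquad\text{for all } w\ge w_0(\rho).$$

*(b) If $\rho<\sqrt5-2$, there is $\varepsilon=\varepsilon(\rho)\in(0,1)$ such that, for all large $w$,*

$$L(v+1,w)\le(1-\varepsilon)L(v,w)\qquad\text{whenever } (1-\varepsilon)w\le v<w.$$

The reversal already occurs on small platforms. For $w=3$, solving (2.1) gives

$$L(1,3)=\frac{\rho^3}{1+\rho+\rho^2+\rho^3},\quad L(2,3)=\frac12\Big(p^2+\frac{p^4(1+2q)^2}{1-3p^2q^2}\Big),\quad L(3,3)=p^3(1+2q+2q^2).$$

At $\rho=1/9$ these are about $0.00122$, $0.00540$ and $0.00442$. Posting in threes then serves more customers than posting in pairs, and needs fewer postings.

## 6. CONCLUSIONS

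We have compared batch sizes on a platform whose gathering time grows with the batch. For renewal suppliers, the only order that holds at all demand rates and capacities is divisibility, and the exact allowance in capacity is $v-\gcd(v,v')$. For Poisson suppliers, the pairs $(v,w)$ at which enlarging the batch by one reduces the loss are finite in number when $\rho\ge\sqrt5-2$, and have positive lower density otherwise.

Our proof gives no explicit value of $w_0(\rho)$, and we do not know whether any exceptional pair exists when $\rho\ge\sqrt5-2$. This question, and the thresholds for other gathering distributions, are left for future research.
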